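# Mapping the Critical Values of the Sliced-Wasserstein Distance via Configuration Space Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which values the squared Sliced-Wasserstein distance to a fixed target takes at its atomless critical points. For every atomless target with finite second moment in dimension $d\ge2$, we show that these values include a whole interval, from zero to a universal fraction of the target's variance per coordinate. Each value is attained by a limit of exact critical points of the particle problem. No symmetry is needed, because these points are forced by the topology of the space of point clouds. For every Gaussian target we determine the set of critical values exactly, which shows that the interval is optimal. The upper bound comes from an inequality between the loss of a critical point and the mass it gives to rectifiable sets of each dimension. Together, the two arguments show that every log-concave density in dimension $d\ge3$ has critical points with a singular part. In high dimension, every isotropic log-concave density has a critical point with nearly all its mass on Lipschitz curves.

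## 1 Introduction

Many methods in generative modeling replace a target probability measure $\rho$ on $\mathbb R^d$ by a cloud of particles, and move the particles by gradient descent on a discrepancy to $\rho$. The Sliced-Wasserstein (SW) distance (Rabin et al., 2012; Bonnotte, 2013) is a common choice, because its gradient is obtained by sorting one-dimensional projections. The loss $\mathcal E=\mathrm{SW}_2^2(\cdot,\rho)$ is not convex in the positions of the particles. It therefore matters what a vanishing gradient says about the quality of the fit.

Vauthier, Korba and Mérigot (2025) studied the Lagrangian critical points of $\mathcal E$, which describe limits of critical point clouds. Using symmetry, they found spurious ones, meaning different from $\rho$, carried by a line when the target is the standard Gaussian or the sliced-uniform measure. Other singular examples appear in Cozzi and Santambrogio (2025) and in Díaz Martín and Murphy (2026), and discrete targets are studied by Tanguy et al. (2025). Choi and Seo (2027) recently designed a planar target with a smooth and stable spurious critical point.

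There are also rigidity results. A critical point equals $\rho$ if it has full support (Choi and Seo, 2027), or if it has finite entropy and $\rho$ is the standard Gaussian (Cozzi and Santambrogio, 2025). For targets with bounded projected densities, limits of local minima give no mass to sets of finite length (Vauthier, 2026).

All the atomless spurious critical points that we know of use a symmetric target, or a target built for the purpose. They leave open whether an arbitrary target has any, and how their losses are distributed. We therefore ask: **what is the set of critical values**

$$\operatorname{Spec}(\rho)=\{\mathcal E(\mu):\ \mu\text{ is an atomless critical point of }\mathcal E\}\ ?$$

For instance, a gap above $0$ would mean that every critical point with small loss is the target. We exclude atoms because they do not occur in limits of critical point clouds (Proposition 4.1).

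**Contributions and outline.** Let $\sigma^2$ be the average variance of the coordinates of $\rho$, and set

$$\alpha_d=d\int_{\mathbb S^{d-1}}|\theta_1|\,d\theta,\qquad \kappa_d=1-\frac{\alpha_d^2}{d}.$$

Thus $\kappa_2=1-8/\pi^2$, $\kappa_3=1/4$ and $\kappa_d\to1-2/\pi$.

After fixing notation in Section 2, we construct critical point clouds near every prescribed level by a min-max argument in Section 3. In Section 4 we pass to the limit and obtain

$$[0,\kappa_d\sigma^2]\subseteq\operatorname{Spec}(\rho)\qquad\text{for every atomless }\rho\in\mathcal P_2(\mathbb R^d),\ d\ge2.$$

In Section 5 we bound the loss of a critical point in terms of its dimension. This determines $\operatorname{Spec}(\rho)$ for all Gaussians, and produces critical points with lower-dimensional parts for log-concave targets without symmetry. Section 6 treats examples. For both targets of Vauthier et al. (2025), the inclusion above is an equality, and their critical points are, up to rotation, the only ones with the largest loss. All proofs are in the appendices.

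## 2 Background

**Measures and projections.** Throughout, $d\ge2$ and $d\theta$ is the uniform probability measure on $\mathbb S^{d-1}$. The target $\rho\in\mathcal P_2(\mathbb R^d)$ is atomless and, after a translation, centered. Its covariance is $\Sigma$, and

$$\sigma_\theta^2=\theta\cdot\Sigma\theta,\qquad \sigma^2=\int\sigma_\theta^2\,d\theta=\frac{\operatorname{tr}\Sigma}{d}.$$

We write $\mu_\theta$ for the image of $\mu$ under $x\mapsto x\cdot\theta$. If $q_\theta$ and $Q_\theta$ are the quantile functions of $\mu_\theta$ and $\rho_\theta$, then

$$\mathcal E(\mu)=\int\!\!\int_0^1(q_\theta-Q_\theta)^2\,du\,d\theta .$$

Let $\mu$ be atomless. By Fubini's theorem, $(\mu\otimes\mu)\{x\cdot\theta=y\cdot\theta\}=0$ for almost every $\theta$. For such $\theta$, the measure $\mu_\theta$ is atomless and $q_\theta$ is strictly increasing. The rank

$$U_\theta(x)=\mu\{y:\ y\cdot\theta\le x\cdot\theta\}$$

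is then uniform on $(0,1)$ under $\mu$, and $q_\theta(U_\theta(x))=x\cdot\theta$ for $\mu$-almost every $x$.

**Critical points.** An atomless $\mu\in\mathcal P_2(\mathbb R^d)$ is *critical* if

$$x=L_\mu(x):=d\int Q_\theta(U_\theta(x))\,\theta\,d\theta\qquad\text{for }\mu\text{-a.e. }x. \tag{1}$$

This is the barycentric Lagrangian criticality of Vauthier et al. (2025, Definition 4.2). For atomless measures it is equivalent to both Lagrangian and Wasserstein criticality (Choi and Seo, 2027, Proposition 12), but we only use (1).

Integrating (1) shows that a critical point is centered. Taking the scalar product with $x$ before integrating gives

$$\mathcal E(\mu)=\sigma^2-\frac1d\int|x|^2\,d\mu=\sigma^2-\int\!\!\int_0^1q_\theta Q_\theta\,du\,d\theta. \tag{2}$$

**Widths.** The loss of the best fit on a line, in the worst direction, is

$$\Lambda(\rho)=\sup_{e\in\mathbb S^{d-1}}\ \inf\{\mathcal E(\nu):\ \nu\in\mathcal P_2(\mathbb R^d)\text{ is carried by a line parallel to }e\}.$$

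We also need Gaussian analogues in each dimension. For a subspace $H$, let $S_+(H)$ be the set of positive semidefinite matrices with range in $H$. Given $A\in S_+(H)$, we write $a_\theta=\sqrt{\theta\cdot A\theta}$. Define

$$\lambda_k=\lambda_k(\Sigma)=\sup_{\dim H=k}\ \min_{A\in S_+(H)}\int(\sigma_\theta-a_\theta)^2\,d\theta. \tag{3}$$

The integral is $\mathrm{SW}_2^2(\mathcal N(0,A),\mathcal N(0,\Sigma))$, and $\lambda_1\ge\dots\ge\lambda_d=0$. Lemma A.1 shows that

$$\Lambda(\rho)\ge\lambda_1(\Sigma)\ge\kappa_d\sigma^2,\qquad \lambda_1(\mathrm I_d)=\kappa_d. \tag{4}$$

## 3 Discrete Sliced-Wasserstein critical values

Let $\mathcal C_N\subset(\mathbb R^d)^N$ be the configuration space of $N\ge2$ distinct labeled points. For $X\in(\mathbb R^d)^N$, set

$$\mu_X=\frac1N\sum_i\delta_{X_i},\qquad E_N(X)=\mathcal E(\mu_X),\qquad \|X\|^2=\frac1N\sum_i|X_i|^2 .$$

The infimum $e_N=\inf_{\mathcal C_N}E_N$ tends to $0$, as one sees by sampling from $\rho$.

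**One gradient step as a deformation.** Let $b_{\theta,k}=N\int_{(k-1)/N}^{k/N}Q_\theta$. For $X\in\mathcal C_N$ and almost every $\theta$, let $r_\theta(i)$ be the rank of $X_i\cdot\theta$ among the $N$ projections. Define

$$L(X)_i=d\int b_{\theta,r_\theta(i)}\,\theta\,d\theta .$$

By Vauthier et al. (2025, Proposition 3.1 and Remark 3.4), $E_N$ is $C^1$ on $\mathcal C_N$, with $\nabla_{X_i}E_N=\frac2{Nd}(X_i-L(X)_i)$. So the critical points are the fixed points of $L$, which is their gradient step of size $Nd$.

We measure the tails of the target by

$$\omega(s)=\inf_{t\ge0}\Big\{st+\iint\big((y\cdot\theta)^2-t\big)_+\,d\rho(y)\,d\theta\Big\}.$$

This function is nondecreasing, is at most $\sigma^2$, and tends to $0$ as $s\to0$. If $\rho$ is supported in $B(0,R)$, then $\omega(s)\le R^2s$.

Parts (a) and (b) below are variants of the descent and non-collision estimates of Vauthier et al. (2025, Propositions 3.2 and 3.3).

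**Proposition 3.1.** *The map $L$ is continuous on $\mathcal C_N$, and there is $\eta_N>0$ such that the following hold for every $X\in\mathcal C_N$.*

*(a) For every $Y\in(\mathbb R^d)^N$,*
$$d\,\big(E_N(Y)-E_N(X)\big)\le\|Y-L(X)\|^2-\|X-L(X)\|^2 .$$

*(b) For $i\ne j$,*
$$(L(X)_i-L(X)_j)\cdot(X_i-X_j)\ge\eta_N|X_i-X_j| .$$

*(c) For every set of indices $S$,*
$$\frac1N\sum_{i\in S}|L(X)_i|^2\le d\,\omega(|S|/N).$$

*In particular, $L$ does not increase $E_N$, maps $\mathcal C_N$ into a compact subset of $\mathcal C_N$, and is homotopic to the identity within $\mathcal C_N$.*

**Critical points at all levels.** The absence of collisions makes gradient descent well defined, but it also prevents descent from contracting a topologically nontrivial family of clouds. Consider the family in which the second particle orbits the first, the third orbits the second, and so on. After any deformation without collisions, this family still contains an aligned cloud in every direction. Some member therefore keeps a loss of at least $\Lambda(\rho)$. Adding the orbiting particles one at a time produces the intermediate levels.

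**Theorem 3.2.** *For every $N\ge2$ and every $a\in[0,\Lambda(\rho)]$, there is a critical point $X\in\mathcal C_N$ of $E_N$ such that*

$$a\le E_N(X)\le\max\{e_N,\ a+4\omega(1/N)\}.$$

Proposition 3.1 and Theorem 3.2 are proved in Appendices B.1 and B.2. For every $N$, there is thus a critical cloud with loss at least $\kappa_d\sigma^2$. For a target supported in $B(0,R)$, the critical values leave no gap longer than $4R^2/N$ in $[e_N,\Lambda(\rho)]$.

**Remark 3.3.** The min-max principle we use is classical. The topology of configuration spaces was used to find relative equilibria in celestial mechanics by Smale (1970) and Palmore (1973), and Gromov (2017) develops min-max spectra on such spaces. Families of orbiting particles are the standard representatives of the homology of $\mathcal C_N$ (Cohen, 1976; Sinha, 2006). What is specific here is the lower bound independent of $N$, together with the bound on the gaps.

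## 4 Critical values in the continuous limit

Theorem 4.5 of Vauthier et al. (2025) passes criticality to the limit when the target has compact support and the limit is assumed atomless. For critical clouds in $\mathcal C_N$, neither assumption is needed.

**Proposition 4.1.** *For each $N$, let $X^N\in\mathcal C_N$ be a critical point of $E_N$. Then $(\mu_{X^N})_N$ is relatively compact for $\mathrm W_2$, and every limit as $N\to\infty$ is an atomless critical point of $\mathcal E$.*

Combining this with Theorem 3.2 gives our first main result.

**Theorem 4.2 (An interval of critical values).** *For every atomless $\rho\in\mathcal P_2(\mathbb R^d)$, $d\ge2$,*

$$[0,\kappa_d\sigma^2]\subseteq[0,\lambda_1(\Sigma)]\subseteq[0,\Lambda(\rho)]\subseteq\operatorname{Spec}(\rho).$$

*Each $a\in[0,\Lambda(\rho)]$ is the loss of an atomless critical point $\mu^a$ that is a $\mathrm W_2$-limit of critical point clouds. Moreover, $\mu^a\to\rho$ in $\mathrm W_2$ as $a\to0$.*

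Both proofs are in Appendix B.3. Every atomless target therefore has uncountably many spurious critical points, and they accumulate at the target. In particular, no Łojasiewicz gradient inequality holds on a full $\mathrm W_2$-neighborhood of $\rho$, even among atomless measures.

**Remark 4.3.** For radial or nondegenerate Gaussian targets, $E_N$ is definable in an o-minimal structure (Vauthier, 2026, Propositions 3.4 and 3.13). It then has finitely many critical values (Kurdyka, 1998), so the interval appears only in the limit.

The measures $\mu^a$ also cannot be found by following a regular branch of solutions of (1). By inequality (6) of Choi and Seo (2027), two critical points satisfy $|\mathcal E(\mu)-\mathcal E(\nu)|\le\mathrm W_2^2(\mu,\nu)/d$. Hence $\mathcal E$ is constant along every $\mathrm W_2$-Lipschitz curve of critical points.

## 5 Lower-dimensional critical points: loss and dimension

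### 5.1 Bounding the loss by the dimension

The min-max construction does not describe the shape of its critical points. We now show that the value of the loss constrains that shape.

Call a set *$k$-rectifiable* if it is a countable union of Lipschitz images of $\mathbb R^k$, and let

$$m_k(\mu)=\sup\{\mu(R):\ R\text{ is }k\text{-rectifiable}\}.$$

For $u\in(0,1)$, set

$$J_\theta(u)=\int_u^1Q_\theta\ \ge0,\qquad \tau_\theta(u)=J_\theta(u)\,Q_\theta'(u),$$

where $Q_\theta'$ is the almost-everywhere derivative. When $\rho_\theta$ has a positive density on an interval, $\tau_\theta$ is its Stein kernel in quantile coordinates. For a Gaussian target, $\tau_\theta\equiv\sigma_\theta^2$. We measure the departure from this identity by

$$D(\rho)^2=\int\!\!\int_0^1\big(\sigma_\theta-\sqrt{\tau_\theta(u)}\big)_+^2\,du\,d\theta .$$

**Theorem 5.1 (Loss and dimension).** *Every atomless critical point $\mu$ satisfies*

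$$\mathcal E(\mu)\le\sum_{k=1}^{d-1}(\lambda_k-\lambda_{k+1})\,m_k(\mu)+2\sigma D(\rho).$$

The proof, in Appendix B.4, differentiates (1) along the directions tangent to $\mu$. Each tangent direction bounds from above an average slope of the one-dimensional transport maps. This forces the projections of $\mu$ to spread out, which lowers the loss by (2). No regularity of $\mu$ is assumed.

### 5.2 Gaussian targets

For Gaussians, $D(\rho)=0$ and the bounds of Theorems 4.2 and 5.1 meet.

**Theorem 5.2.** *Let $\rho=\mathcal N(0,\Sigma)$ with $\Sigma\ne0$.*

*(a) $\operatorname{Spec}(\rho)=[0,\lambda_1(\Sigma)]$, where*

$$\lambda_1(\Sigma)=\sigma^2-d\min_{|e|=1}\Big(\int\sigma_\theta\,|e\cdot\theta|\,d\theta\Big)^2. \tag{5}$$

*(b) Every atomless critical point with loss $\lambda_1(\Sigma)$ is a centered Gaussian on a line. If $\Sigma=\mathrm I_d$, these points are exactly the measures $\mathcal N(0,\alpha_d^2\,ee^\top)$ with $|e|=1$.*

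*(c) Let $2\le k\le d$. An atomless critical point with $m_{k-1}(\mu)=0$ has loss at most $\lambda_k(\Sigma)$. If $\Sigma=\mathrm I_d$, this bound is attained for every $k$.*

See Appendix B.5 for the proof. By (a) and Theorem 4.2, the Gaussian has the smallest set of critical values among all atomless targets with a given covariance. The constant $\kappa_d$ is optimal in every dimension.

The case $k=d$ of (c) says that a critical point charging no $(d-1)$-rectifiable set equals $\rho$. This extends the rigidity that follows from Cozzi and Santambrogio (2025) to every covariance, and replaces finite entropy by a much weaker condition. By the example of Choi and Seo (2027), the same statement is false for general targets.

### 5.3 Log-concave targets

We can now produce critical points with lower-dimensional parts for targets that have no symmetry, such as the uniform measure on an arbitrary convex body.

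**Theorem 5.3.** *Let $\rho$ have a log-concave density.*

*(a) Every atomless critical point with $\mathcal E(\mu)\ge\sigma^2/4$ gives positive mass to a $(d-1)$-rectifiable set. Such critical points exist whenever $d\ge3$.*

*(b) There is a universal sequence $\varepsilon_d\to0$ such that, if $\Sigma=\mathrm I_d$,*

$$[0,\kappa_d]\subseteq\operatorname{Spec}(\rho)\subseteq[0,\kappa_d+\varepsilon_d],$$

*and every atomless critical point with loss at least $\kappa_d$ satisfies $m_1(\mu)\ge1-\varepsilon_d$.*

The proof is in Appendix B.6. Part (b) uses the central limit theorem of Klartag (2007). It shows that the sets $\operatorname{Spec}(\rho)$ converge to $[0,1-2/\pi]$ as $d\to\infty$, uniformly over isotropic log-concave targets.

## 6 Examples

**The standard Gaussian.** The table gives the thresholds $\lambda_k(\mathrm I_d)$, rounded from the formula in Lemma A.1. A critical point with loss above $\lambda_2$ must charge a curve, and one with loss above $\lambda_3$ must charge a surface.

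| $d$ | $\lambda_1=\kappa_d$ | $\lambda_2$ | $\lambda_3$ |
|---|---|---|---|
| 2 | 0.189 | 0 | |
| 3 | 0.250 | 0.075 | 0 |
| 10 | 0.331 | 0.174 | 0.108 |
| $\to\infty$ | 0.363 | 0.215 | 0.151 |

**The sliced-uniform measure.** Suppose that every $\rho_\theta$ is uniform on $[-1,1]$. This holds for the planar density $\frac1{2\pi}(1-|x|^2)^{-1/2}$ on the unit disk, and for the uniform measure on $\mathbb S^2\subset\mathbb R^3$.

**Proposition 6.1.** *For such a target, every atomless critical point satisfies*

$$\mathcal E(\mu)=\frac{\kappa_d}3-\frac{4\alpha_d^2}{3d}\,\mathbb E\Big[\sin\frac{\phi_1}2\,\sin\frac{\phi_2}2\,\sin\frac{\phi_3}2\Big],$$

*where $\phi_1,\phi_2,\phi_3$ are the angles of a triangle with independent vertices of law $\mu$. Consequently $\operatorname{Spec}(\rho)=[0,\kappa_d/3]$, and the largest value is attained exactly by the uniform measures on centered segments of half-length $\alpha_d$.*

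The proof is in Appendix B.7. For $d=2$, these are the rotations of the segment $[-4/\pi,4/\pi]$ of Vauthier et al. (2025, Proposition 5.1).

**Heavy tails.** The inclusion $[0,\Lambda(\rho)]\subseteq\operatorname{Spec}(\rho)$ can be strict. Let $Y\sim\rho$ be radial. The law of $\alpha_dY_1e$ has loss $\sigma^2\int(1-\alpha_d|e\cdot\theta|)^2d\theta=\kappa_d\sigma^2$, so $\Lambda(\rho)=\kappa_d\sigma^2$.

If $\mu$ is uniform on a centered sphere, symmetry gives $L_\mu(x)=r\,x/|x|$, where $0<r\le d\,\mathbb E|Y_1|$ does not depend on the radius. The sphere of radius $r$ is therefore critical. By (2), its loss is at least $\sigma^2-d(\mathbb E|Y_1|)^2$, which exceeds $\Lambda(\rho)$ when $\mathbb E|Y_1|/\sigma$ is small.

## 7 Conclusion

Spurious critical points of the SW loss exist for every atomless target, at every level up to a fixed fraction of the variance, and adding particles does not remove them. For Gaussian and sliced-uniform targets we have found all the critical values. For isotropic log-concave targets we have found them up to an error that vanishes with the dimension.

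These results have limitations. They make no claim about stability, so they do not show that randomly initialized descent is trapped. The sets in Theorem 5.3 are countable unions of Lipschitz images, and we do not show that they carry all the mass.

Several questions remain. Is $\operatorname{Spec}(\rho)$ always an interval? Does every atomless target have a critical point carried by a single curve? Does the existence statement of Theorem 5.3(a) hold in the plane, where $\kappa_2<1/4$?

## References

Bonnotte, N. *Unidimensional and evolution methods for optimal transportation.* PhD thesis, Université Paris-Sud, 2013.

Cacoullos, T. On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.* 10, 1982.

Choi, B. and Seo, G. Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910, 2027.

Cohen, F. R. The homology of $\mathcal C_{n+1}$-spaces, $n\ge0$. In *Lecture Notes in Math.* 533, 1976.

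Cozzi, G. and Santambrogio, F. Long-time asymptotics of the sliced-Wasserstein flow. *SIAM J. Imaging Sci.*, 2025. arXiv:2405.06313.

Cozzi, G. and Santambrogio, F. $\lambda$-geodesic convexity of the squared sliced-Wasserstein distance. arXiv:2610.20972, 2026.

Díaz Martín, R. and Murphy, J. M. Sliced Wasserstein barycenters: the analysis approach within the barycentric coding model in the Wasserstein space. arXiv:2610.08734, 2026.

Gromov, M. Morse spectra, homology measures and parametric packing problems. arXiv:1710.03616, 2017.

Klartag, B. A central limit theorem for convex sets. *Invent. Math.* 168, 2007.

Klartag, B. Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, 2014.

Kurdyka, K. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.

Mattila, P. *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, 1995.

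Palmore, J. I. Classifying relative equilibria. I. *Bull. Amer. Math. Soc.* 79, 1973.

Rabin, J., Peyré, G., Delon, J. and Bernot, M. Wasserstein barycenter and its application to texture mixing. In *Scale Space and Variational Methods in Computer Vision*, 2012.

Sinha, D. The homology of the little disks operad. arXiv:math/0610236, 2006.

Smale, S. Topology and mechanics. II. *Invent. Math.* 11, 1970.

Tanguy, E., Flamary, R. and Delon, J. Properties of discrete sliced Wasserstein losses. *Math. Comp.*, 2025. arXiv:2307.10352.

Vauthier, C. Gradient descent convergence and second-order analysis of the sliced-Wasserstein distance. arXiv:2612.14031, 2026.

Vauthier, C., Korba, A. and Mérigot, Q. Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. In *ICML*, 2025. arXiv:2502.06525.

## A Auxiliary results

### A.1 Widths

Let $g_k=(\mathbb E|G_k|)^2/k$, where $G_k$ is a standard Gaussian vector in $\mathbb R^k$. Then $g_1=2/\pi$, $g_2=\pi/4$, $g_k\le1$, $g_k\to1$, and $g_{k+2}/g_k=(k+1)^2/(k(k+2))>1$.

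**Lemma A.1.** *The minimum in (3) is attained, and at a minimizer $A$ its value is $\sigma^2-\operatorname{tr}A/d$. Formulas (4) and (5) hold, and $\lambda_k(\mathrm I_d)=1-g_k/g_d$. Finally, $\kappa_d\ge1/4$ for $d\ge3$.*

*Proof.* The objective equals $\sigma^2-2\int\sigma_\theta a_\theta\,d\theta+\operatorname{tr}A/d$. It is continuous, coercive and convex in $A$. Optimality under scaling gives $\int\sigma_\theta a_\theta\,d\theta=\operatorname{tr}A/d$, which proves the first claim.

For $H=\mathbb Re$ we have $a_\theta=s|e\cdot\theta|$, and minimizing over $s\ge0$ gives (5). The average over $e$ of $\int\sigma_\theta|e\cdot\theta|\,d\theta$ is $(\alpha_d/d)\int\sigma_\theta\,d\theta\le\alpha_d\sigma/d$. Hence $\lambda_1\ge\kappa_d\sigma^2$, with equality for $\Sigma=\mathrm I_d$.

Let $\nu$ lie on a line parallel to $e$, with standard deviation $s$ along that line. Centering quantile functions does not increase their $L^2$ distance. The triangle inequality thus gives $\mathrm W_2(\nu_\theta,\rho_\theta)\ge\big|\sigma_\theta-s|e\cdot\theta|\big|$, and $\Lambda(\rho)\ge\lambda_1$ follows.

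For $\Sigma=\mathrm I_d$, convexity and averaging over the orthogonal group of $H$ allow us to take $A=s^2P_H$, where $P_H$ is the orthogonal projection onto $H$. Therefore

$$\lambda_k(\mathrm I_d)=1-\frac dk\Big(\int|P_H\theta|\,d\theta\Big)^2=1-\frac{g_k}{g_d}. \tag{6}$$

In particular $\kappa_3=1/4$, $\kappa_4=1-64/(9\pi^2)>1/4$, and $\kappa_{d+2}>\kappa_d$. ∎

### A.2 A rectifiability criterion

For $\Omega\subseteq\mathbb R^d$ and $x\in\Omega$, let $T(x)$ be the set of limits of $(y_n-x)/|y_n-x|$ with $y_n\in\Omega\setminus\{x\}$ and $y_n\to x$. It is compact, and possibly empty. The next lemma is the classical cone criterion (see Mattila, 1995, Chapter 15).

**Lemma A.2.** *For $1\le k\le d$, there is a $(k-1)$-rectifiable set $R_{k-1}$ such that, for every $x\in\Omega\setminus R_{k-1}$, the set $T(x)$ meets every subspace of dimension $d-k+1$. Here $0$-rectifiable means countable.*

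*Proof.* Fix a countable dense family of orthogonal projections of rank $k-1$. Suppose that $T(x)$ misses a subspace of dimension $d-k+1$. By compactness, there are a projection $P$ in the family and an integer $n$ such that

$$|P(y-x)|\ge|y-x|/n\qquad\text{for all }y\in\Omega\cap B(x,1/n).$$

Split the set of points $x$ with a given pair $(P,n)$ into countably many pieces of diameter less than $1/n$. On each piece, $P$ has a Lipschitz inverse, which extends to a Lipschitz map on the range of $P$. Take for $R_{k-1}$ the union of the images of these maps. ∎

### A.3 Stein kernels of log-concave laws

Let $Q\in L^2(0,1)$ be nondecreasing and nonconstant with mean zero, and let $J(u)=\int_u^1Q>0$. Hoeffding's covariance identity gives, for every nondecreasing $q\in L^2(0,1)$,

$$\int_0^1qQ\,du=\int_{(0,1)}J\,dq\ \ge\ \int_0^1Jq'\,du. \tag{7}$$

Equality holds if and only if $q$ is locally absolutely continuous.

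The proof of part (a) below combines the Poincaré inequality weighted by the Stein kernel (Cacoullos, 1982) with an integration by parts, in the spirit of Klartag (2014).

**Lemma A.3.** *Let $p$ be a centered log-concave density on $\mathbb R$ with variance $s^2$ and quantile function $Q$. Set $\tau=JQ'$.*

*(a) $\int_0^1\sqrt\tau>\frac{\sqrt3}2\,s$.*

*(b) If a sequence $p_n$ of such densities with variance $1$ converges in $L^1$ to the standard Gaussian density, then $\int_0^1(1-\sqrt{\tau_n})_+^2\to0$.*

*Proof.* (a) The function $I=p\circ Q=1/Q'$ is positive on $(0,1)$. It is concave, since $I'=(\log p)'\circ Q$ is nonincreasing. We have $\tau=J/I$, and $\int_0^1\tau=s^2$ by (7).

Let $\psi=I^2\tau'=IJ'-JI'$. Since $J''=-1/I$, we have $d\psi=-du-J\,dI'$ as measures. The product $\psi\tau=-JQ-J^2I'/I$ tends to zero at both endpoints. Indeed, near $0$, square integrability and monotonicity of $Q$ give $J=o(u^{1/2})$ and $Q=o(u^{-1/2})$. Concavity and positivity of $I$ give $|I'|/I\le1/\min(u,1-u)$. The endpoint $1$ is symmetric. Integration by parts therefore yields

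$$\int_0^1I^2(\tau')^2\,du=s^2-\int_{(0,1)}\tau J\,d(-I')\le s^2, \tag{8}$$

with equality only if $I$ is affine.

Put $f=\sqrt\tau$. For $u<v$, Cauchy–Schwarz gives

$$(f(v)-f(u))^2\le(Q(v)-Q(u))\int_u^vI(f')^2 .$$

Integrate over $u<v$, using $\int_0^t\!\int_t^1(Q(v)-Q(u))\,dv\,du=J(t)$. This gives

$$s^2-\Big(\int_0^1f\Big)^2\le\int_0^1JI(f')^2=\frac14\int_0^1I^2(\tau')^2\le\frac{s^2}4 .$$

Equality throughout would force $If'$ to be constant and $I$ to be affine. Then $I$ has a positive limit at one endpoint, which we may take to be $0$ by reflection. So $f'$ is bounded near $0$. But $Q(0+)$ is then finite and negative, so $\tau(u)\sim cu$ with $c>0$, and $f$ is not Lipschitz near $0$. This contradiction shows that the inequality is strict.

(b) It suffices to argue along a subsequence on which $p_n$ converges almost everywhere. The concave functions $\log p_n$ then converge locally uniformly on $\mathbb R$. The quantile functions $Q_n$ converge pointwise and are bounded in $L^2$, so they converge in $L^1$. Hence $\tau_n=J_n/(p_n\circ Q_n)\to1$ pointwise, and bounded convergence concludes. ∎

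## B Proofs

### B.1 Proof of Proposition 3.1

If $X^n\to X\in\mathcal C_N$, then for almost every $\theta$ the ranks of $X^n$ eventually equal those of $X$. Since $|b_{\theta,k}|\le\sqrt N\sigma_\theta$, dominated convergence shows that $L$ is continuous.

(a) Couple $Y_i\cdot\theta$ with the $r_\theta(i)$-th quantile block of $\rho_\theta$, where the ranks are those of $X$. Integrating the cost over $\theta$ gives

$$d\,E_N(Y)\le\|Y-L(X)\|^2-\|L(X)\|^2+d\sigma^2 .$$

The coupling is optimal when $Y=X$, so equality holds in that case. Subtracting proves (a).

(b) For almost every $\theta$, the function $Q_\theta$ is strictly increasing, and so is $k\mapsto b_{\theta,k}$. Thus

$$(L(X)_i-L(X)_j)\cdot(X_i-X_j)=d\int|b_{\theta,r_\theta(i)}-b_{\theta,r_\theta(j)}|\;|(X_i-X_j)\cdot\theta|\,d\theta. \tag{9}$$

We may take

$$\eta_N=d\min_{|v|=1}\int\min_k(b_{\theta,k+1}-b_{\theta,k})\,|v\cdot\theta|\,d\theta,$$

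which is the minimum of a positive continuous function on the sphere.

(c) The functions $\sqrt d\,\theta_1,\dots,\sqrt d\,\theta_d$ are orthonormal, so Bessel's inequality gives $|L(X)_i|^2\le d\int b_{\theta,r_\theta(i)}^2\,d\theta$. Let $B_\theta$ be the union of the quantile blocks of the indices in $S$, which has length $|S|/N$. By Jensen's inequality, the left side of (c) is at most $d\int\!\int_{B_\theta}Q_\theta^2\,du\,d\theta$. Now use $Q_\theta^2\le t+(Q_\theta^2-t)_+$ and minimize over $t$.

By (b) and (c),

$$|L(X)_i-L(X)_j|\ge\eta_N,\qquad |L(X)_i|\le\varrho_N:=\sqrt{dN\omega(1/N)}. \tag{10}$$

These conditions define a compact subset $K_N$ of $\mathcal C_N$. For $t\in[0,1]$ and $Y=(1-t)X+tL(X)$, part (b) gives $(Y_i-Y_j)\cdot(X_i-X_j)>0$. So the linear homotopy stays in $\mathcal C_N$. Finally, (a) with $Y=L(X)$ gives

$$E_N(L(X))\le E_N(X)-\tfrac1d\|X-L(X)\|^2. \tag{11}$$

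∎

### B.2 Proof of Theorem 3.2

For $0\le j\le N-1$, let $M_j=(\mathbb S^{d-1})^j$, where $M_0$ is a point. Define $\Pi_j:\mathcal C_N\to M_j$ by

$$\Pi_j(X)=\Big(\frac{X_{i+1}-X_i}{|X_{i+1}-X_i|}\Big)_{1\le i\le j}.$$

Let $\Gamma_j$ be the set of continuous maps $\gamma:M_j\to\mathcal C_N$ such that $\Pi_j\circ\gamma$ is homotopic to the identity, and set

$$c_j=\inf_{\gamma\in\Gamma_j}\ \max_{M_j}\,E_N\circ\gamma .$$

Then $c_0=e_N$. By Proposition 3.1, replacing $\gamma$ by $L\circ\gamma$ preserves $\Gamma_j$ and does not increase the maximum. We may therefore restrict the infimum to maps with values in $K_N$.

**Step 1: $c_{j+1}\le c_j+4\omega(1/N)$ for $j\le N-2$.** Let $\gamma\in\Gamma_j$ take values in $K_N$, and let $0<\epsilon<\eta_N$. For $(z,v)\in M_j\times\mathbb S^{d-1}$, put $X=\gamma(z)$. Let $\tilde\gamma(z,v)$ be the cloud obtained from $X$ by replacing $X_{j+2}$ with $X_{j+1}+\epsilon v$.

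The points of this cloud are distinct by (10). Moreover, $\Pi_{j+1}(\tilde\gamma(z,v))=(\Pi_j(\gamma(z)),v)$, so $\tilde\gamma\in\Gamma_{j+1}$. Only one particle has moved, so Proposition 3.1(a) and (10) give

$$E_N(\tilde\gamma(z,v))-E_N(X)\le\frac{|X_{j+1}+\epsilon v-L(X)_{j+2}|^2}{dN}\le\frac{(2\varrho_N+\epsilon)^2}{dN}.$$

The right side tends to $4\omega(1/N)$ as $\epsilon\to0$, which proves the claim. By induction, every $\Gamma_j$ is nonempty and every $c_j$ is finite.

**Step 2: $c_{N-1}\ge\Lambda(\rho)$.** Let $\gamma\in\Gamma_{N-1}$. Since $d\ge2$, the manifold $M_{N-1}$ is closed, connected and orientable. The map $\Pi_{N-1}\circ\gamma$ has degree one, so it is onto. For each $e\in\mathbb S^{d-1}$, some cloud $X$ in the image of $\gamma$ thus satisfies $\Pi_{N-1}(X)=(e,\dots,e)$. This cloud lies on a line parallel to $e$. Hence $\max E_N\circ\gamma\ge\Lambda(\rho)$.

**Step 3: each $c_j$ is a critical value.** Choose $\gamma_n\in\Gamma_j$ with values in $K_N$ and $\max E_N\circ\gamma_n\to c_j$. Since $L\circ\gamma_n\in\Gamma_j$, there is $X^n$ in the image of $\gamma_n$ with $E_N(L(X^n))\ge c_j$. By (11),

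$$c_j+\tfrac1d\|X^n-L(X^n)\|^2\le E_N(X^n)\le c_j+o(1).$$

Any limit point $X\in K_N$ satisfies $L(X)=X$ and $E_N(X)=c_j$.

To conclude, let $j$ be the first index with $c_j\ge a$, which exists by Step 2. If $j=0$, then $c_j=e_N$. Otherwise $c_j\le a+4\omega(1/N)$ by Step 1. Step 3 provides the critical point. ∎

### B.3 Proofs of Proposition 4.1 and Theorem 4.2

Write $\mu_N=\mu_{X^N}$, and omit the superscript on $X^N$.

**Compactness.** Since $X=L(X)$, Proposition 3.1(c) gives $\int|x|^2d\mu_N\le d\sigma^2$. Applying it again to the indices with $|X_i|>R$ gives

$$\int_{|x|>R}|x|^2\,d\mu_N\le d\,\omega(d\sigma^2/R^2).$$

The second moments are uniformly integrable, so the sequence is relatively compact for $\mathrm W_2$. Pass to a subsequence converging to some $\mu$.

**Absence of atoms.** Choose $c=c(d)>0$ so that $\{|\theta_1|<c\}$ has measure at most $1/4$, and put $C=4/(cd)$. Suppose that $0<|X_i-X_j|\le t$, and let $v=(X_i-X_j)/|X_i-X_j|$. By (9),

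$$\int|b_{\theta,r_\theta(i)}-b_{\theta,r_\theta(j)}|\,|v\cdot\theta|\,d\theta\le t/d .$$

By Markov's inequality, the integrand exceeds $4t/d$ on a set of measure at most $1/4$. Hence $|b_{\theta,r_\theta(i)}-b_{\theta,r_\theta(j)}|\le Ct$ on a set of directions of measure at least $1/2$. This also holds for $i=j$.

Let $\beta_{N,\theta}=\frac1N\sum_k\delta_{b_{\theta,k}}$. Summing over pairs gives

$$\mu_N^{\otimes2}\{|x-y|<t\}\le2\int\beta_{N,\theta}^{\otimes2}\{|s-s'|\le Ct\}\,d\theta .$$

The block averages of $Q_\theta$ converge to $Q_\theta$ in $L^2$, so $\beta_{N,\theta}\to\rho_\theta$ weakly. The set on the left is open and the set on the right is closed. The portmanteau theorem and the reverse Fatou lemma therefore give

$$\mu^{\otimes2}\{|x-y|<t\}\le2\int\rho_\theta^{\otimes2}\{|s-s'|\le Ct\}\,d\theta .$$

The right side tends to $0$ with $t$, because almost every $\rho_\theta$ is atomless. So $\mu$ is atomless.

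**Criticality.** Fix $\theta$ such that $\mu_\theta$ is atomless and each cloud has distinct projections. Consider

$$\pi_{N,\theta}=\frac1N\sum_i\delta_{(X_i,\;b_{\theta,r_\theta(i)})}.$$

Its marginals converge to $\mu$ and $\rho_\theta$, so this sequence is tight. The measure $\pi_{N,\theta}^{\otimes2}$ is concentrated on the closed set $\{(x\cdot\theta-x'\cdot\theta)(s-s')\ge0\}$, and this property passes to weak limits. Every limit thus induces the monotone coupling of $\mu_\theta$ and $\rho_\theta$. As $\mu_\theta$ is atomless, it follows that $\pi_{N,\theta}$ converges to $(\mathrm{Id},Q_\theta\circ U_\theta)_\#\mu$.

For a bounded continuous vector field $\xi$, the equation $X=L(X)$ gives

$$\int\xi(x)\cdot x\,d\mu_N=d\iint s\;\xi(x)\cdot\theta\ d\pi_{N,\theta}(x,s)\,d\theta .$$

Since $\int s^2d\pi_{N,\theta}\le\sigma_\theta^2$, the inner integrals converge and are bounded by $\|\xi\|_\infty\sigma_\theta$. In the limit, $\int\xi\cdot x\,d\mu=\int\xi\cdot L_\mu\,d\mu$. This proves (1), and Proposition 4.1. ∎

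For Theorem 4.2, take the clouds given by Theorem 3.2 at level $a$. Their losses tend to $a$. Since $\mathrm{SW}_2\le\mathrm W_2$, Proposition 4.1 provides an atomless critical point $\mu^a$ with loss $a$. The other inclusions are (4).

As $a\to0$, the second moment of $\mu^a$ tends to that of $\rho$, by (2). The family is therefore tight, and every weak limit has zero loss by lower semicontinuity, so it equals $\rho$. Weak convergence and convergence of second moments give convergence in $\mathrm W_2$. ∎

### B.4 Proof of Theorem 5.1

Let $\mu$ be an atomless critical point, and set

$$h(x)=\int(J_\theta\,q_\theta')(U_\theta(x))\,d\theta\ \ge0 .$$

The ranks, the quantile functions and their derivatives are jointly measurable. Since $U_\theta$ is uniform under $\mu$, formulas (2) and (7) give

$$\mathcal E(\mu)\le\int(\sigma^2-h)\,d\mu. \tag{12}$$

In particular, $h$ is finite $\mu$-almost everywhere. Equality in (12) forces almost every $q_\theta$ to be locally absolutely continuous.

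**Lemma B.1.** *There are sets $R_0\subseteq\dots\subseteq R_{d-1}$, with $R_k$ being $k$-rectifiable, that have the following property. For $1\le k\le d$ and $\mu$-almost every $x\notin R_{k-1}$, there is a $k$-dimensional subspace $H$ such that*

$$h(x)\ge\int\Big(2a_\theta\sqrt{\tau_\theta(U_\theta(x))}-a_\theta^2\Big)d\theta\qquad\text{for all }A\in S_+(H). \tag{13}$$

*If equality holds for some $A$, then $J_\theta q_\theta'=a_\theta\sqrt{\tau_\theta}$ at the point $U_\theta(x)$, for almost every $\theta$.*

*Proof.* Monotone functions are differentiable almost everywhere. By Fubini's theorem, there is thus a set $\Omega$ of full $\mu$-measure such that every $x\in\Omega$ has the following properties:

- $h(x)<\infty$, and (1) holds at $x$ with an absolutely convergent integral;
- for almost every $\theta$, we have $U_\theta(x)\in(0,1)$ and $q_\theta(U_\theta(x))=x\cdot\theta$, and both $q_\theta$ and $Q_\theta$ have finite derivatives at $U_\theta(x)$.

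Apply Lemma A.2 to $\Omega$, and take successive unions so that the sets $R_k$ are nested. Fix $x\in\Omega\setminus R_{k-1}$. Write $u=U_\theta(x)$, and define

$$w_\theta=\frac{Q_\theta'(u)}{q_\theta'(u)}\in[0,\infty],\qquad B(v)=d\int w_\theta\,(v\cdot\theta)^2\,d\theta,$$

with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

*Step 1: $B(v)\le1$ for $v\in T(x)$.* Take $y_n\to x$ in $\Omega$ with $v_n=(y_n-x)/|y_n-x|\to v$, and put $u_n=U_\theta(y_n)$. For almost every $\theta$,

$$q_\theta(u_n)-q_\theta(u)=(y_n-x)\cdot\theta$$

is nonzero and tends to zero. Since $q_\theta$ is strictly increasing, $u_n\to u$. Subtract the equations (1) at $y_n$ and at $x$, and take the scalar product with $(y_n-x)/|y_n-x|^2$. This gives

$$1=d\int\frac{Q_\theta(u_n)-Q_\theta(u)}{q_\theta(u_n)-q_\theta(u)}\,(v_n\cdot\theta)^2\,d\theta .$$

The quotient is nonnegative, and its lower limit is at least $w_\theta$. Fatou's lemma gives $B(v)\le1$. As $T(x)$ is nonempty, it also follows that $w_\theta<\infty$ almost everywhere, and hence that $Q_\theta'(u)=w_\theta\,q_\theta'(u)$.

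*Step 2: $B(v)\le|v|^2$ on a $k$-dimensional subspace.* By Minkowski's inequality, $B$ is a finite quadratic form on $V=\operatorname{span}T(x)$. Let $V_0\subseteq V$ be the sum of its eigenspaces with eigenvalue at most $1$.

If $\dim V_0\le k-1$, then $V_0^\perp$ has dimension at least $d-k+1$. By Lemma A.2 it contains some $v\in T(x)$. This unit vector lies in $V\cap V_0^\perp$, so $B(v)>1$, contradicting Step 1. We can therefore choose $H\subseteq V_0$ of dimension $k$.

*Step 3: proof of (13).* Write $A\in S_+(H)$ as $\sum_iz_iz_i^\top$ with $z_i\in H$. Step 2 gives

$$\int w_\theta a_\theta^2\,d\theta\le\frac{\operatorname{tr}A}d=\int a_\theta^2\,d\theta .$$

By the arithmetic–geometric mean inequality,

$$h(x)+\int a_\theta^2\,d\theta\ \ge\ \int\big(J_\theta(u)q_\theta'(u)+w_\theta a_\theta^2\big)\,d\theta\ \ge\ 2\int a_\theta\sqrt{\tau_\theta(u)}\,d\theta .$$

This is (13). In the case of equality, the two terms of the middle integrand agree almost everywhere, and each equals $a_\theta\sqrt{\tau_\theta(u)}$. ∎

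We now prove the theorem. Put $R_d=\mathbb R^d$ and

$$D(x)^2=\int\big(\sigma_\theta-\sqrt{\tau_\theta(U_\theta(x))}\big)_+^2\,d\theta,$$

so that $\int D(x)^2d\mu=D(\rho)^2$. For almost every $x\in R_k\setminus R_{k-1}$, apply (13) with a matrix $A$ that minimizes the integral in (3) over $S_+(H)$. By Lemma A.1, $\int a_\theta^2\,d\theta\le\sigma^2$. Hence

$$\sigma^2-h(x)\le\int(\sigma_\theta-a_\theta)^2d\theta+2\int a_\theta\big(\sigma_\theta-\sqrt{\tau_\theta(U_\theta(x))}\big)d\theta\le\lambda_k+2\sigma D(x). \tag{14}$$

The two outer terms are measurable in $x$, so no measurable choice of $H$ or $A$ is needed. Since $\mu(R_0)=0$ and $\lambda_d=0$, inequality (12) and summation by parts give

$$\mathcal E(\mu)\le\sum_{k=1}^d\lambda_k\,\mu(R_k\setminus R_{k-1})+2\sigma D(\rho)=\sum_{k=1}^{d-1}(\lambda_k-\lambda_{k+1})\,\mu(R_k)+2\sigma D(\rho).$$

Finally, $\mu(R_k)\le m_k(\mu)$ and $\lambda_k\ge\lambda_{k+1}$. ∎

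### B.5 Proof of Theorem 5.2

Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. Then $Q_\theta=\sigma_\theta\Phi^{-1}$ and $J_\theta=\sigma_\theta\,\varphi\circ\Phi^{-1}$. So $\tau_\theta\equiv\sigma_\theta^2$ and $D(\rho)=0$.

(a) Theorem 5.1 gives $\mathcal E(\mu)\le\lambda_1$ for every atomless critical point. Theorem 4.2 gives the reverse inclusion, and (5) is part of Lemma A.1.

(c) If $m_{k-1}(\mu)=0$, then $m_j(\mu)=0$ for all $j<k$, and Theorem 5.1 gives $\mathcal E(\mu)\le\lambda_k$.

For sharpness, let $\Sigma=\mathrm I_d$, $\dim H=k\ge1$ and $\mu=\mathcal N(0,s^2P_H)$. For $x\in H$, symmetry gives

$$L_\mu(x)=\frac ds\int\frac{(x\cdot\theta)\,\theta}{|P_H\theta|}\,d\theta=\Big(\frac d{sk}\int|P_H\theta|\,d\theta\Big)x .$$

So $\mu$ is critical exactly when $s=\frac dk\int|P_H\theta|\,d\theta$. By (2) and (6), its loss is then $1-ks^2/d=\lambda_k$. For $k=1$, this value of $s$ is $\alpha_d$.

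(b) Suppose that $\mathcal E(\mu)=\lambda_1$. At almost every $x$, apply Lemma B.1 with $k=1$, and write the minimizing matrix as $A=z(x)z(x)^\top$. As in (14),

$$\sigma^2-h(x)\le\sigma^2-|z(x)|^2/d\le\lambda_1 .$$

By (12), both inequalities are equalities almost everywhere, and (12) is itself an equality.

It follows that $S_\theta=q_\theta\circ\Phi$ is locally absolutely continuous for almost every $\theta$. Since $\sigma_\theta>0$ almost everywhere, the equality case of Lemma B.1 reads

$$S_\theta'\big(\Phi^{-1}(U_\theta(x))\big)=|z(x)\cdot\theta|\qquad\text{for a.e. }\theta. \tag{15}$$

Let $Z\sim\mathcal N(0,1)$. Square (15) and integrate, first in $\theta$ and then in $x$. Using (2) and the fact that $\mu$ is centered, we get

$$\int\mathbb E\big[S_\theta'(Z)^2\big]\,d\theta=\sigma^2-\lambda_1=\frac1d\int|x|^2d\mu=\int\operatorname{Var}S_\theta(Z)\,d\theta .$$

The Gaussian Poincaré inequality states that $\operatorname{Var}S(Z)\le\mathbb E[S'(Z)^2]$, with equality only for affine $S$. So almost every $S_\theta$ is affine, and it is linear because it is centered.

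Using (15) at a single typical $x$, with $z=z(x)$, we find $\mu_\theta=\mathcal N(0,(z\cdot\theta)^2)$ for almost every $\theta$. Comparing characteristic functions gives $\mu=\mathcal N(0,zz^\top)$. For $\Sigma=\mathrm I_d$, the computation in (c) completes the description. ∎

### B.6 Proof of Theorem 5.3

The projections of $\rho$ are log-concave, by Prékopa's theorem.

(a) Let $\mu$ be an atomless critical point with $m_{d-1}(\mu)=0$. Then (13) holds almost everywhere with $H=\mathbb R^d$. Choose $A=\frac34\Sigma$ and integrate in $x$. By Lemma A.3(a),

$$\int h\,d\mu\ge\int\Big(\sqrt3\,\sigma_\theta\int_0^1\sqrt{\tau_\theta}\,du-\frac34\sigma_\theta^2\Big)d\theta>\frac34\sigma^2 .$$

So $\mathcal E(\mu)<\sigma^2/4$ by (12), which proves the first claim. For $d\ge3$ we have $\kappa_d\ge1/4$, and Theorem 4.2 provides an atomless critical point with loss $\sigma^2/4$.

(b) Klartag (2007) proves that there is a sequence $t_d\to0$ with the following property. For every isotropic log-concave density $\rho$ on $\mathbb R^d$, the total variation distance between $\rho_\theta$ and $\mathcal N(0,1)$ is at most $t_d$, outside a set of directions of measure at most $t_d$.

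The integrand defining $D(\rho)^2$ is at most $1$. By Lemma A.3(b), the supremum $D_d$ of $D(\rho)$ over these targets therefore tends to $0$. Theorems 4.2 and 5.1 give

$$[0,\kappa_d]\subseteq\operatorname{Spec}(\rho)\subseteq[0,\kappa_d+2D_d].$$

Now suppose that $\mathcal E(\mu)\ge\kappa_d=\lambda_1$. Bounding $m_k(\mu)$ by $1$ for $k\ge2$ in Theorem 5.1 gives

$$(\lambda_1-\lambda_2)\,(1-m_1(\mu))\le2D_d .$$

By (6), $\lambda_1-\lambda_2\ge\pi/4-2/\pi>1/7$. Both claims thus hold with $\varepsilon_d=14D_d$. ∎

### B.7 Proof of Proposition 6.1

Here $Q_\theta(u)=2u-1$ and $\sigma^2=1/3$. For almost every $\theta$,

$$2U_\theta(x)-1=\int\operatorname{sgn}((x-y)\cdot\theta)\,d\mu(y).$$

Integrating against $d\cdot\theta\,d\theta$ gives

$$L_\mu(x)=\alpha_d\int\frac{x-y}{|x-y|}\,d\mu(y).$$

This interaction form of the velocity field also appears in Cozzi and Santambrogio (2026, Remark 4.3).

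Expand the square and symmetrize over the three points. At a critical point this gives

$$\int|x|^2d\mu=\frac{\alpha_d^2}3\,\mathbb E[\cos\phi_1+\cos\phi_2+\cos\phi_3]=\frac{\alpha_d^2}3\Big(1+4\,\mathbb E\prod_{i=1}^3\sin\frac{\phi_i}2\Big),$$

where the last equality uses $\phi_1+\phi_2+\phi_3=\pi$. The formula for the loss follows from (2). Together with Theorem 4.2, it gives $\operatorname{Spec}(\rho)=[0,\kappa_d/3]$.

The loss equals $\kappa_d/3$ exactly when almost every triangle is flat, that is, when $\mu$ lies on a line. If this line has direction $e$, then (1) becomes $x=\alpha_d(2U_e(x)-1)\,e$. Since $U_e$ is uniform under $\mu$, this holds if and only if $\mu$ is uniform on the segment $[-\alpha_d,\alpha_d]\,e$. ∎
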